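# CLUSTERING FOR GLOBAL OPTIMIZATION WITH A DIMENSION-FREE NUMBER OF FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

For a function with Euclidean Lipschitz constant $\Lambda$ on the unit cube, the level at which two uniformly sampled points become connected can be estimated to within $h\le\Lambda$ from $\exp(O((\Lambda/h)^2\log^2(1/\varepsilon)))$ function values, whatever the dimension. The estimate may fail with probability $\varepsilon\le\frac12$, and may overlook connections that depend on a set of volume $\varepsilon$. If $h\le\Lambda/2$, $\varepsilon$ is below a fixed power of $h/\Lambda$ and the dimension is large, the bound is optimal up to the constant in the exponent. Under an isoperimetric condition on the regions of attraction, the resulting clustering method starts, with high probability, at most one local search in each region, and exactly one in each region that has been sampled deeply enough.

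*Key words:* Global optimization, clustering, level sets, oracle complexity, logarithmic Sobolev inequality.

## 1. Introduction

Let $S=[0,1]^n$, and let $f:S\to\mathbb R$ be an objective function satisfying

$$|f(x)-f(x')|\le\Lambda\|x-x'\|\qquad\forall x,x'\in S,\tag{1}$$

where the norm is Euclidean and $\Lambda$ is known. *Multistart* looks for the global minimum of $f$ by applying a local search procedure $P$ to every point of a uniform sample. Most of these searches end in a minimum that is already known. *Clustering methods* (Becker and Lago, 1970; Törn, 1978) try to predict which searches will do so. Rinnooy Kan and Timmer (1987a, 1987b) gave these methods their theory, and set the goal of a single search in each *region of attraction* reached by the sample.

Their approach rests on the *level sets* $L(y)=\{x\in S\mid f(x)\le y\}$. A descent path from $x$ stays in the component $L_x(y)$ of $L(y)$ that contains $x$, so one wants to know which sample points share a component. For all levels at once, this is expressed by the *barrier height*

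$$H(x,x')=\min\{y\ge f(x)\mid x'\in L_x(y)\}.\tag{2}$$

(The minimum exists because a decreasing intersection of compact connected sets is connected.)

The classical methods infer that two points share a component from the fact that they are close together. Points of a uniform sample are not close together until the sample size is exponential in $n$. Later refinements, such as those of Locatelli and Schoen (1999) and Larson and Wild (2018), also use a critical distance and share this difficulty. In the related problem of recovering the cluster tree of a density from a sample, both the upper and the lower bounds of Chaudhuri and Dasgupta (2010) are exponential in $n$.

We shall show that the dependence on $n$ disappears altogether if $f$ may be evaluated at auxiliary points and a set of small volume may be disregarded. No convexity, low effective dimension or bound on the number of minima is needed for this.

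In Section 2 we define what it means to estimate $H$ with tolerance $h$, when the failure probability and the disregarded volume are at most $\varepsilon$. We also show that the function values in a uniform sample of bounded size cannot suffice.

In Section 3 we describe *Bridge Linkage*, which joins distant points by discrete Brownian bridges reflected in the faces of $S$. For $h\le\Lambda$ and $\varepsilon\le\frac12$ it solves the estimation problem with

$$\exp\big(O((\Lambda/h)^2\log^2(1/\varepsilon))\big)\tag{3}$$

evaluations (Theorem 7). If the sublevel parts of the regions of attraction have no narrow bottlenecks, then with high probability it starts at most one search in each region, and it finds every minimum whose region has been sampled deeply enough (Theorem 8).

In Section 4 we prove that the exponent in (3) is optimal up to a constant factor, even among adaptive methods. This requires $h\le\Lambda/2$, $\varepsilon$ at most a fixed power of $h/\Lambda$, and $n$ large (Theorem 12).

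Several ingredients have precedents. Evaluating $f$ between two points is the hill-valley heuristic of Ursem (1999), which uses the straight segment. Our division of the auxiliary points into two classes follows the visibility roadmaps of Siméon, Laumond and Nissoux (2000). In roadmap theory (Kavraki et al., 1998), it is *assumed* that each point sees a fixed fraction of the space. Our main step is to *prove* such a property, for most points and uniformly in $n$, with bridges in the place of segments. Disregarding a small volume is customary in property testing. Dimension-free tests are known there for surface area (Kothari et al., 2014; Neeman, 2014), and connectedness has been studied for planar images (Berman et al., 2023). We know of no earlier dimension-free bound for identifying the components of level sets.

## 2. Single Linkage and its limitations

We write $m$ for Lebesgue measure and $B^r$ for the open $r$-neighbourhood of a set $B$. The symbols $c_0,c_1,\dots$ denote positive absolute constants. Fix a tolerance $0<h\le\Lambda$ and put

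$$\delta=h/(3\Lambda).$$

Two points of a set $A$ are in the same *$\delta$-class* of $A$ if they are joined by a finite chain of points of $A$ with steps of length at most $\delta$. The $\delta$-classes of $L(y)$ are thus the clusters that Single Linkage with critical distance $\delta$ would form if every point of $S$ had been sampled. For $Z\subset S$, let

$$H_Z(x,x')=\inf\{y\mid x\text{ and }x'\text{ are in the same }\delta\text{-class of }L(y)\setminus Z\},$$

with $\inf\emptyset=\infty$. A connected set consists of one $\delta$-class, and a chain can be filled in with segments. Hence $H-h/6\le H_\emptyset\le H$.

Consider a randomized method that receives two points $x,x'$, evaluates $f$ at points of its choice, and returns a number $\hat H(x,x')$. We call it *$(h,\varepsilon)$-accurate* if for every $f$ satisfying (1) there is a measurable set $Z$ with $m(Z)\le\varepsilon$ such that, for independent uniform $x$ and $x'$,

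$$H(x,x')-h\le\hat H(x,x')\le H_Z(x,x')+h\tag{4}$$

with probability at least $1-\varepsilon$. The set $Z$ may depend (measurably) on the random numbers used by the method, but not on $x$ or $x'$.

The left inequality says that no connection is invented. The right one says that a connection is missed only if it depends on $Z$. It will follow from Theorem 12 that some such allowance is necessary if the cost is to be independent of $n$.

The allowance does little harm in a set without bottlenecks. For $0<\kappa\le1$, call a measurable set $A\subset S$ *$\kappa$-connected* if

$$m(A\cap B^\delta)\ge(1+\kappa)m(B)\quad\text{for all measurable }B\subset A\text{ with }m(B)\le\tfrac12m(A).$$

**Lemma 1.** (i) *If $A$ is $\kappa$-connected, $m(A)>0$ and $z=m(A\cap Z)\le\kappa m(A)/4$, then some $\delta$-class $C$ of $A\setminus Z$ satisfies $m(A\setminus C)\le2z/\kappa$.*

(ii) *A convex set $A\subset S$ with $m(A)\ge\theta>0$ is $\kappa$-connected for $\kappa=c_0\delta/\log(2/\theta)$.*

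We call $C$ the *main class* of $A$.

**Proof.** (i) The classes are relatively open in $A\setminus Z$ and finite in number. If $B$ is a union of classes, then $(A\cap B^\delta)\setminus B\subset Z$. Therefore $m(B)\le m(A)/2$ implies $m(B)\le z/\kappa\le m(A)/4$.

Suppose that no class has measure above $m(A)/2$. Adding the classes one at a time, we find $m(A\setminus Z)\le z/\kappa$, and so $m(A)\le2z/\kappa\le m(A)/2$. This is impossible. Hence one class has measure above $m(A)/2$, and the others together have measure at most $z/\kappa$.

(ii) The Cheeger constant $k_A$ is the largest number such that, under the uniform distribution on $A$, every set of probability $v$ has boundary measure at least $k_A\min\{v,1-v\}$. For convex $A\subset S$ with $m(A)\ge\theta$, Theorem 1.7 of Milman (2009) gives $k_A\ge c_1k_S/\log(1+1/\theta)$. Moreover, $k_S$ is bounded below by an absolute constant (Hadwiger, 1972).

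Let $v_0=m(B)/m(A)\le\frac12$ and $v(r)=m(A\cap B^r)/m(A)$. Either $v(\delta)\ge\frac32v_0$, or $v'(r)\ge k_Av_0/2$ for almost all $r<\delta$. In both cases $v(\delta)\ge(1+\frac12\min\{1,k_A\delta\})v_0$. □

With $N$ sample points and a parameter $\sigma>2$, the critical distance of Rinnooy Kan and Timmer (1987a) is the radius of a ball of volume $\sigma\log N/N$. It does not fall below $\delta$ until $N\ge(n/(2\pi e\delta^2))^{n/2}$. No other use of the same data can remove the dependence on $n$.

**Proposition 2.** *Let $h=\Lambda/300$, let $\varepsilon$ be a sufficiently small absolute constant, and let $n$ be large. If an $(h,\varepsilon)$-accurate method evaluates $f$ only at $x_1=x$, $x_2=x'$ and further independent uniform points $x_3,\dots,x_N$, then $N\ge\sqrt n/6$.*

**Proof.** Take $\Lambda=1$ and let $o$ be the centre of $S$. Let $a$ be normal with mean $0$ and covariance $I/(2n)$, and put $f(x)=-|a^{\mathrm T}(x-o)|$. Then (1) holds with probability tending to $1$.

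Given the points, the vector of the $\zeta_i=a^{\mathrm T}(x_i-o)$ is normal. Its covariance $\Sigma$ satisfies $\mathrm E\|24\Sigma-I\|_F^2\le N^2/n$ in the Frobenius norm. By Pinsker's inequality, the total variation distance between this normal law and the one with covariance $I/24$ is at most $2\|24\Sigma-I\|_F$. Under the latter law the signs of the $\zeta_i$ are independent of their absolute values. Thus the data predict the sign of $\zeta_1\zeta_2$ with probability at most $\frac12+2N/\sqrt n$.

For large $n$, both $|\zeta_1|$ and $|\zeta_2|$ exceed $3h$ with probability at least $0.92$. If their signs differ, then $H(x,x')=0$ and (4) gives $\hat H\ge-h$. If their signs agree, then $x$ and $x'$ lie in the same one of the two convex parts of $L(-3h)$. By Lemma 1 with $\theta=\sqrt\varepsilon$, we then have $H_Z\le-3h$, except on an event whose probability tends to $0$ with $\varepsilon$. In that case (4) gives $\hat H\le-2h$. So an accurate method predicts the sign with probability at least $0.9$. □

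## 3. Bridge Linkage

We must therefore evaluate $f$ between sample points. The straight segment is unsuitable, because its interior points are far from uniformly distributed. For $f(x)=-\|x-o\|$, the midpoint of two sample points is typically higher than both by an amount of order $\sqrt n$. We use instead random paths on which every point is uniform.

### 3.1. Bridges

We first transfer the problem to $\mathbb R^n$ with the standard normal distribution $\mu$. Let $\varphi$ be the standard normal density on $\mathbb R$, and put

$$\rho(s)=2\sum_{k\in\mathbb Z}\varphi(s+2k)=1+2\sum_{j\ge1}e^{-\pi^2j^2/2}\cos(\pi js).$$

The second expression comes from Poisson summation. It shows that $0.98\le\rho\le1.02$ and $|\rho''|\le0.15$, and that $\Psi(s)=\int_0^s\rho$ maps $[0,1]$ onto itself. Define $T:\mathbb R^n\to S$ and $F:\mathbb R^n\to\mathbb R$ by

$$T(u)_i=\Psi(\operatorname{dist}(u_i,2\mathbb Z)),\qquad F=f\circ T.$$

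Then $F$ has Lipschitz constant $\Lambda_1=1.02\Lambda$.

A random *lift* $u$ of $x\in S$ is drawn independently in each coordinate. With $s_i=\Psi^{-1}(x_i)$, choose an integer $k_i$ with probability $2\varphi(s_i+2k_i)/\rho(s_i)$, and let $u_i=\pm(s_i+2k_i)$ with a fair sign. Then $T(u)=x$. If $x$ is uniform, then $s_i$ has density $\rho$, and so $u$ has distribution $\mu$.

**Lemma 3.** *If $\|x-\tilde x\|\le\delta$, then their lifts can be coupled so that $\|u-\tilde u\|\le1.03\delta$ with probability at least $\frac34$.*

**Proof.** We have $\|s-\tilde s\|\le1.03\delta<0.35$, so it suffices to make the signs and the integers agree. The law of $k_i$ is proportional to $\exp(-2k^2-2ks_i)$. This is an exponential family with Fisher information

$$\operatorname{Var}(2k_i)\le\mathrm E(s_i+2k_i)^2=1+\rho''(s_i)/\rho(s_i)<2.$$

The relative entropy between the laws of the two integer vectors is therefore at most $\|s-\tilde s\|^2$. By Pinsker's inequality their total variation distance is at most $0.35/\sqrt2<\frac14$. □

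Let $d$ be a positive integer, let $\xi_1,\dots,\xi_{2d}$ be independent with distribution $\mu$, and consider the moving sums

$$U_l=(\xi_{l+1}+\dots+\xi_{l+d})/\sqrt d\qquad(l=0,\dots,d).$$

Two consecutive sums have a common part $Y_l$:

$$U_{l-1}=Y_l+\xi_l/\sqrt d,\qquad U_l=Y_l+\xi_{l+d}/\sqrt d.$$

The vectors $w_l=U_l-(1-l/d)U_0$ are uncorrelated with $U_0$, and hence jointly independent of it. We call a random sequence $w$ distributed as $(w_0,\dots,w_d)$ an *anchor*. The *bridge* from $u$ to $w$ consists of the points $(1-l/d)u+w_l$. It starts at $u$ and ends at $w_d$, whatever $u$ is. Its height

$$M(u,w)=\max_{0\le l\le d}F\big((1-l/d)u+w_l\big)$$

costs $d+1$ evaluations and is $\Lambda_1$-Lipschitz in $u$. If $u$ has distribution $\mu$ and is independent of $w$, the bridge is distributed as $(U_0,\dots,U_d)$.

A bridge with many steps is unlikely to jump over a barrier. The proof uses the interpolation of Maurey and Pisier (Pisier, 1986).

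**Lemma 4.** *If $u$ has distribution $\mu$ and is independent of $w$, then*

$$\Pr\big[H(T(u),T(w_d))>M(u,w)+h\big]\le2d\exp\big(-dh^2/(6\Lambda^2)\big).$$

**Proof.** Join $U_{l-1}$ to $U_l$ by the arc

$$U(t)=Y_l+(\xi_l\cos t+\xi_{l+d}\sin t)/\sqrt d\qquad(0\le t\le\pi/2).$$

For each $t$, the point $U(t)$ has distribution $\mu$, so $F$ is almost surely differentiable there. The velocity $U'(t)$ is independent of $U(t)$ and is normal with covariance $I/d$. Given $U(t)$, the derivative of $F$ along the arc is thus centred normal with variance at most $\Lambda_1^2/d$.

Let $X$ be the total variation of $F$ on the arc. Jensen's inequality gives $\mathrm Ee^{\lambda X}\le2\exp(\lambda^2\pi^2\Lambda_1^2/(8d))$ for all $\lambda>0$. Hence

$$\Pr[X>h]\le2\exp\big(-2dh^2/(\pi^2\Lambda_1^2)\big)\le2\exp\big(-dh^2/(6\Lambda^2)\big).$$

If $X\le h$ on all $d$ arcs, their image under $T$ is a path in $L(M(u,w)+h)$. □

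The next lemma is the basis of the method. It bounds from below the probability that a whole bridge stays in a given set, and the bound involves neither $n$ nor $d$. The proof tilts the path one step at a time, as in entropy proofs of Sidorenko-type inequalities (Szegedy, 2014). The cost of each step is controlled by the logarithmic Sobolev inequality of Gross (1975): for Lipschitz $g$ and $\xi$ with distribution $\mu$,

$$\mathrm E\big[g(\xi)^2\log\big(g(\xi)^2/\mathrm Eg(\xi)^2\big)\big]\le2\,\mathrm E\|\nabla g(\xi)\|^2.\tag{5}$$

**Lemma 5.** *Let $\psi\ge0$ be bounded and Lipschitz, with $\int\psi^2d\mu=1$. Let $p(u)$ be the probability that $\psi$ is positive at every point of the bridge from $u$ to a random anchor. Then there is a point $u$ with $\psi(u)>0$ and*

$$p(u)\ge\exp\Big(-2\int\|\nabla\psi\|^2d\mu\Big).$$

**Proof.** Put $b(v)=\mathrm E\,\psi^2(v+\xi_1/\sqrt d)$, which is positive for all $v$, and

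$$\Pi=\prod_{l=1}^d\frac{\psi^2(U_l)}{b(Y_l)}.$$

The $l$-th factor has conditional mean $1$ given $\xi_1,\dots,\xi_{l+d-1}$. Hence $\psi^2(U_0)\Pi$ is the density of a new probability distribution, whose expectation we denote by $\mathrm E^*$.

Under this distribution, $(\xi_{l+1},\dots,\xi_{l+d})$ has density $\psi^2(U_l)$ with respect to $\mu^d$. This is clear for $l=0$. If it holds for $l-1$, then integrating out $\xi_l$ leaves the density $b(Y_l)$, after which $\xi_{l+d}$ is drawn with conditional density $\psi^2(U_l)/b(Y_l)$. So it holds for $l$.

Applying (5) to the variable $\xi_{l+d}$ with $Y_l$ fixed, we obtain

$$\mathrm E^*\log\Pi=\sum_{l=1}^d\mathrm E\Big[\psi^2(U_l)\log\frac{\psi^2(U_l)}{b(Y_l)}\Big]\le\sum_{l=1}^d\frac2d\,\mathrm E\|\nabla\psi(U_l)\|^2=2\int\|\nabla\psi\|^2d\mu.$$

Given $U_0=u$ with $\psi(u)>0$, the new distribution has density $\Pi$ with respect to the old one. Therefore

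$$p(u)=\Pr[\Pi>0\mid U_0=u]=\mathrm E^*[\Pi^{-1}\mid U_0=u].$$

By Jensen's inequality, $\mathrm E^*\log p(U_0)\ge-\mathrm E^*\log\Pi$, and the lemma follows. □

We deduce that from most points a fixed fraction of the bridges hardly climbs at all.

**Lemma 6.** *For $0<\beta<1$, let*

$$q=\exp\big(-19(\Lambda/h)^2\log^2(12/\beta)\big).\tag{6}$$

*Then, for every $d$, the set $B=\{u\mid\Pr[M(u,w)\le F(u)+h/2]<q\}$ satisfies $\mu(B)<\beta$.*

**Proof.** Suppose that $\mu(B)\ge\beta$. Put $\eta=h/6$ and $r=\eta/\Lambda_1$, and let

$$B_k=\{u\in B\mid k\eta\le F(u)<(k+1)\eta\}\qquad(k\in\mathbb Z).$$

No point lies in more than three of the sets $B_k^r$. Hence for some $k$ we have $\mu(B_k)>0$ and $\mu(B_k^r)\le3\mu(B_k)/\beta$.

Let $\lambda=\log(12/\beta)/(2r)$, so that $\cosh^2(\lambda r)\ge3/\beta$, and define

$$\psi(u)=\sinh\big(\lambda\max\{0,\,r-\operatorname{dist}(u,B_k)\}\big).$$

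Almost everywhere, $\|\nabla\psi\|^2\le\lambda^2(1+\psi^2)$ on $B_k^r\setminus B_k$, and $\nabla\psi=0$ outside this set. Furthermore,

$$\mu(B_k^r\setminus B_k)\le\sinh^2(\lambda r)\,\mu(B_k)=\int_{B_k}\psi^2d\mu.$$

Together these give $\int\|\nabla\psi\|^2d\mu\le\lambda^2\int\psi^2d\mu$. Lemma 5, applied to a multiple of $\psi$, yields a point $u\in B_k^r$ whose bridge stays in $B_k^r$ with probability at least $\exp(-2\lambda^2)\ge q$.

Choose $\tilde u\in B_k$ with $\|u-\tilde u\|<r$. Whenever the bridge from $u$ stays in $B_k^r$, the bridge from $\tilde u$ to the same anchor stays in $B_k^{2r}$. Then $M(\tilde u,w)\le(k+3)\eta\le F(\tilde u)+h/2$. This contradicts $\tilde u\in B$. □

### 3.2. Estimating barrier heights

By Lemma 6, a bounded number of anchors serves nearly every point. It remains to find out which anchors belong together, and for this we use a second sample.

Given $0<\varepsilon\le\frac12$, put $\beta=\varepsilon^2/100$, define $q$ by (6), and let

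$$K=\lceil q^{-1}\log(1/\beta)\rceil,\qquad J=\lceil K/\beta\rceil.$$

Let $d$ be the smallest positive integer with

$$(2J+2)K\cdot2d\exp\big(-dh^2/(6\Lambda^2)\big)\le\beta.\tag{7}$$

**Bridge Linkage**

*Step 1 (Draw anchors).* Draw independent anchors $w^1,\dots,w^K$, and write $M_j(u)=M(u,w^j)$.

*Step 2 (Draw connectors).* Draw $J$ independent uniform points, called *connectors*. For the $i$-th one, draw two independent lifts $u_i,u_i'$, and compute $M_{ij}=\min\{M_j(u_i),M_j(u_i')\}$ for all $j$.

*Step 3 (Link anchors).* In the complete graph on the anchors, give the edge $jj'$ the weight $\min_i\max\{M_{ij},M_{ij'}\}$. Let $D(j,j')$ be the minimum, over all paths from $j$ to $j'$, of the largest weight on the path. Put $D(j,j)=-\infty$.

*Step 4 (Assign sample points).* For each point to be clustered, draw a lift $u$. Compute $M_*(u)=\min_jM_j(u)$ and the first index $j(u)$ that attains it. For points $x,x'$ with lifts $u,u'$, return

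$$\hat H(x,x')=\max\{M_*(u),\,D(j(u),j(u')),\,M_*(u')\}.$$

For two points the method uses $(2J+2)K(d+1)$ evaluations. Since $d=O((\Lambda/h)^2\log(JK\Lambda/(h\beta)))$, this number is of the form (3).

The method can err by reporting a connection too early or too late. To analyze both errors we use the inequality

$$D(j,j'')\le\max\{D(j,j'),D(j',j'')\},\tag{8}$$

and the same inequality for $H$.

The first error is easily excluded. By Lemma 4 and (7), with probability at least $1-\beta$ every one of the $(2J+2)K$ bridges has endpoints whose barrier height is at most the height of the bridge plus $h$. The two lifts of a connector represent the same point of $S$. Chaining the bridges therefore gives $H(x,x')\le\hat H(x,x')+h$.

We turn to the second error. Given the outcome of Steps 1–3, call a pair $(u,u')$ of lifts of one point $x$ *regular* if

$$M_*(u)\le f(x)+h/2,\qquad M_*(u')\le f(x)+h/2,\tag{9}$$

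and if the numbers $M_{0j}=\min\{M_j(u),M_j(u')\}$ satisfy

$$D(j,j')\le\max\{M_{0j},M_{0j'}\}\qquad\forall j,j'.\tag{10}$$

Let $x$ be a new uniform point with two independent lifts. By Lemma 6, (9) fails with probability at most $2(\beta+(1-q)^K)\le4\beta$.

For (10) we use the leave-one-out argument familiar from sample compression. Regard $x$ as one of $J+1$ connectors. If (10) fails, then omitting this connector changes $D$. Now take a minimum spanning tree for the weights defined by all $J+1$ connectors, and for each of its edges select a connector that attains the weight. The tree determines $D$, and omitting a connector can only raise weights. Hence omitting an unselected connector leaves $D$ unchanged. By exchangeability, (10) fails with probability at most $(K-1)/(J+1)\le\beta$.

Let $\chi(x)$ be the probability, given Steps 1–3, that two independent lifts of $x$ do not form a regular pair. We have shown that $\mathrm E\int_S\chi\le5\beta$. Put

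$$Z_0=\{x\in S\mid\chi(x)>\tfrac18\}.$$

Then $\mathrm E\,m(Z_0)\le40\beta$. We take $Z=Z_0$ if $m(Z_0)\le\varepsilon$. Otherwise we take $Z=\emptyset$ and count the run as a failure, which happens with probability at most $40\beta/\varepsilon$.

Call a lift $u$ of $x$ *central* if it forms a regular pair with an independent lift of $x$ with probability above $\frac12$. A random lift of $x$ fails to be central with probability at most $2\chi(x)$. By (9) and (10), every central lift satisfies

$$M_*(u)\le f(x)+h/2,\qquad D(j,j')\le\max\{M_j(u),M_{j'}(u)\}\quad\forall j,j'.\tag{11}$$

Two central lifts $u,\tilde u$ of the same point have a common partner $u'$ with which both form regular pairs. Hence (8), (9) and (10) give

$$D(j(u),j(\tilde u))\le f(x)+h/2.\tag{12}$$

Next, let $x,\tilde x\in L(y)\setminus Z_0$ with $\|x-\tilde x\|\le\delta$, and couple their lifts as in Lemma 3. Each lift fails to be central with probability at most $\frac14$, and the coupling fails with probability at most $\frac14$. So there are central lifts $u$ of $x$ and $\tilde u$ of $\tilde x$ with $\|u-\tilde u\|\le1.03\delta$. By (11) and the Lipschitz property of $M_j$,

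$$D(j(u),j(\tilde u))\le\max\{M_{j(u)}(u),M_{j(\tilde u)}(u)\}\le y+h/2+1.03\Lambda_1\delta\le y+h.\tag{13}$$

Because (8) involves a maximum and not a sum, the bounds (12) and (13) pass along a chain of any length without loss. Thus, if $x$ and $x'$ are in the same $\delta$-class of $L(y)\setminus Z_0$ and their lifts in Step 4 are central, then $\hat H(x,x')\le y+h$. For uniform $x$ and $x'$, both lifts are central with probability at least $1-20\beta$.

The total failure probability is at most $\beta+40\beta/\varepsilon+20\beta\le\varepsilon$. This establishes our main result.

**Theorem 7.** *For every $n$, every $0<h\le\Lambda$ and every $0<\varepsilon\le\frac12$, Bridge Linkage is $(h,\varepsilon)$-accurate on $[0,1]^n$ and uses at most*

$$\exp\big(c_2(\Lambda/h)^2\log^2(1/\varepsilon)\big)$$

*function evaluations. The exceptional set $Z$ depends only on $f$ and on Steps 1–3.* □

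### 3.3. Starting local searches

We now use $\hat H$ to select starting points, in the manner of the multi level methods of Rinnooy Kan and Timmer (1987b).

**Multi Level Bridge Linkage**

*Step 1 (Global phase).* Draw $N$ uniform points, and number them so that $f(x_1)\le\dots\le f(x_N)$.

*Step 2 (Clustering).* Carry out Steps 1–3 of Bridge Linkage once, and Step 4 for each sample point.

*Step 3 (Local phase).* Apply $P$ to $x_k$ unless $\hat H(x_k,x_l)\le f(x_k)+2h$ for some $l<k$.

With probability at least $1-N^2\varepsilon$, (4) holds for all pairs of sample points, with one set $Z$ that is independent of the sample. We argue on this event.

Let $R_{x^*}$ be the region of attraction of a local minimum $x^*$ under $P$. Say that $x^*$ is *sampled deeply* if some sample point $x$ satisfies

$$L_x(f(x)+3h)\subset R_{x^*}.$$

For the smooth functions and strictly descent procedures of Rinnooy Kan and Timmer (1987a, Theorem 4), this holds whenever $x$ lies in the basin of $x^*$, more than $3h$ below its rim.

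Such a minimum is found. Indeed, let $x_k$ be the first sample point in $L_x(f(x)+3h)$. If $P$ were not applied to $x_k$, then (4) would give $H(x_k,x_l)\le f(x_k)+3h$ for some $l<k$. This would place $x_l$ in the same component, contrary to the choice of $k$.

To exclude repeated searches we need an assumption. Let $R_1,\dots,R_W$ be measurable subsets of $S$, let $0<\alpha<1$, and put

$$\theta=\frac{\alpha}{4NW},\qquad\varepsilon=\frac{\kappa\theta^2h}{6\Lambda}.\tag{14}$$

Suppose that there are measurable sets $A_i(y)$, increasing in $y$, such that

$$R_i\cap L(y)\subset A_i(y)\subset L(y),\qquad A_i(y)\text{ is }\kappa\text{-connected whenever }m(A_i(y))\ge\theta.\tag{15}$$

If $m(A_i(y))\ge\theta$, Lemma 1 provides a main class $C_i(y)$, which omits at most $2\varepsilon/\kappa<\theta/2$ of the measure of $A_i(y)$. For $y'\ge y$, the set $C_i(y)$ lies in a single class of $A_i(y')\setminus Z$ and has measure above $\theta/2$. Therefore $C_i(y)\subset C_i(y')$.

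Let $y(x)=h\lceil f(x)/h\rceil$. Call $x$ *typical* if, for each $i$ with $x\in R_i$, we have $m(A_i(y(x)))\ge\theta$ and $x\in C_i(y(x))$. For each $i$, the points that violate the first requirement lie in a nested union of sets of measure below $\theta$.

For the second requirement, the Gaussian Poincaré inequality applied to $F$ shows that the variance of $f$ is at most $\Lambda_1^2$. By Chebyshev's inequality, $y(x)$ takes at most $3\Lambda/(h\theta)$ values outside a set of measure $\theta$. The points that are not typical thus have measure at most

$$W\theta+\theta+W\cdot\frac{3\Lambda}{h\theta}\cdot\frac{2\varepsilon}\kappa\le3W\theta.$$

If $x_l$ and $x_k$ are typical points of $R_i$ with $l<k$, then both belong to $C_i(y(x_k))$. By (4),

$$\hat H(x_k,x_l)\le y(x_k)+h\le f(x_k)+2h,$$

and no search is started from $x_k$. Since $3NW\theta+N^2\varepsilon\le\alpha$, we arrive at the following conclusion.

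**Theorem 8.** *Let $f$ satisfy (1), let $0<h\le\Lambda$, let $R_1,\dots,R_W$ satisfy (15), and choose $\varepsilon$ by (14). With probability at least $1-\alpha$, Multi Level Bridge Linkage starts at most one local search in each $R_i$ and finds every local minimum that is sampled deeply. Outside the local searches it uses at most*

$$\exp\Big(c_3\Big(\frac\Lambda h\Big)^2\log^2\frac{2NW\Lambda}{\alpha\kappa h}\Big)$$

*function evaluations, whatever the dimension.* □

In particular, if the $R_i$ are the regions of attraction and (15) holds, then with probability at least $1-\alpha$ each deeply sampled region receives exactly one search.

Condition (15) is automatic in the following case. Take $R_i=\{f=f_i\}$ and $A_i(y)=\{f_i\le y\}$, and apply Lemma 1(ii).

**Corollary 9.** *Let $f=\min\{f_1,\dots,f_W\}$ satisfy (1), where the $f_i$ are continuous and quasiconvex and only $f$ can be evaluated. Then Theorem 8 applies with $\kappa=c_0\delta/\log(2/\theta)$. With probability at least $1-\alpha$, at most $W$ local searches are started and every deeply sampled minimum is found.* □

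## 4. A lower bound

Bridge Linkage chooses all its evaluation points in advance. One might hope to do much better than (3) by adapting them to the values observed. We show that this is impossible by constructing two random functions that are hard to tell apart. For one of them, nearly all of $L(0)$ remains in one $\delta$-class after any set of measure $\varepsilon$ is removed. For the other, $L(0)$ falls into two well separated parts.

We may assume that $\Lambda=1$. Let $h\le\frac12$ and $\varepsilon\le h^{c_4}$, and put

$$Q=\varepsilon^{-\gamma},\qquad\tau=(\log Q)/h.$$

The small absolute constant $\gamma$ will be fixed at the end. After that, $c_4\ge1/\gamma$ is taken large enough to make $Q$ and $\tau\ge2\log Q$ exceed any absolute constant that we need. Note that $1/h$, $\tau$ and $e^{\tau h}$ are all at most $Q^2$. The exponents written as $O(1)$ below are absolute, and do not depend on $\gamma$.

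### 4.1. Two random graphs

For distinct primes $p,p'\equiv1\pmod4$ with $p'>2\sqrt p$, Lubotzky, Phillips and Sarnak (1988) construct a $(p+1)$-regular graph $G$ with $p'(p'^2-1)$ vertices or half that number. Its girth is at least $2\log p'/\log p$, and its second largest eigenvalue is at most $2\sqrt p$.

Choose $p\in[\tau^6,2\tau^6]$ and $p'\in[e^{\tau^2},2e^{\tau^2}]$. Let $V$ be the vertex set and $\Delta=p+1$ the degree. Then $\tau^2\le\log|V|\le4\tau^2$, and the girth exceeds $6k$, where

$$k=\lfloor\tau^2/(24\log\tau)\rfloor.$$

Let $\Gamma$ be the graph on $V\times\{-1,1\}$ in which $(v,s)$ and $(v',s')$ are adjacent whenever $vv'$ is an edge of $G$. It has degree $2\Delta$ and $N_\Gamma=2\Delta|V|$ edges.

*Retain* each edge $vv'$ of $G$ independently with probability $1/\tau$, and give each retained edge a sign $\sigma_{vv'}$. The subgraph $\Gamma_\sigma$ of $\Gamma$ has, for each retained edge, the two edges joining $(v,s)$ to $(v',s\sigma_{vv'})$, $s=\pm1$. We consider two models for the signs.

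- In the *joined model* they are independent and fair.
- In the *split model* $\sigma_{vv'}=\omega_v\omega_{v'}$, where the $\omega_v$ are independent fair signs.

In the split model, $s\omega_v$ is constant along every edge of $\Gamma_\sigma$. This divides $\Gamma_\sigma$ into two vertex-disjoint sides with equally many edges.

In the joined model, with probability at least $1-e^{-\tau^2}$,

$$\text{every set }X\text{ of at most }|V|\text{ vertices is left by at least }|X|\text{ edges of }\Gamma_\sigma.\tag{16}$$

To see this, note that the second largest eigenvalue of $\Gamma$ is at most $4\sqrt p$. Hence at least $\Delta|X|/2$ edges of $\Gamma$ leave $X$. The number of these that belong to $\Gamma_\sigma$ is a sum of independent variables with values in $[0,2]$, and its mean is at least $\tau^5|X|/4$. By Chernoff's inequality it falls below $|X|$ with probability at most $\exp(-\tau^5|X|/64)$. There are at most $(2|V|)^j$ sets of size $j$, and summation proves the claim.

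The models can be distinguished only by finding a cycle of retained edges. Arguments of this kind are standard in graph property testing (Goldreich and Ron, 2002; see Peng and Shen, 2026, for a recent use of random lifts). Here the base graph is known and any edge may be inspected, as in the oracle routing model of Angel et al. (2008). This calls for the following lemma.

**Lemma 10.** *Suppose that an adaptive method inspects at most $\ell$ edges of $G$, learning for each whether it is retained and, if so, its sign. Then the total variation distance between its observations in the two models is at most $192\,\ell^7e^{-\tau^2/25}$.*

**Proof.** The signs on a forest are independent and fair in both models. So the observations can be coupled until the inspected retained edges contain a cycle.

Call a path or cycle of $G$ *alive* if none of its inspected edges has turned out not to be retained. Its *deficit* is the number of its edges not yet inspected. It suffices to bound the probability that an alive cycle of deficit at most $2k$ ever appears.

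Consider a time before this has happened. Between two given vertices there is at most one alive path of deficit at most $k$, since the union of two would contain such a cycle. Because of the girth, there is also at most one path of length at most $3k$.

We count the alive cycles of deficit exactly $3k$. Call a vertex *touched* if it belongs to an inspected edge; there are at most $2\ell$ such vertices. The cycle has length above $6k$, so it contains touched vertices. These cut it into segments, each of which is either one inspected edge or a run of at most $3k$ uninspected edges.

Number the uninspected edges in cyclic order, and select the segments that contain the numbers $k$, $2k$ and $3k$. Each selected segment is determined by its endpoints. So is each arc between consecutive selected segments, since its deficit is below $k$. The cycle is therefore determined by a list of two, four or six touched vertices, and there are at most $3(2\ell)^6$ such cycles.

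Deficits decrease by at most one per inspection. A cycle that is the first to reach deficit $2k$ alive must have had deficit $3k$ at one of at most $\ell$ earlier times. The next $k$ of its edges to be inspected must then all have been retained. For a given time and cycle, this has conditional probability at most $\tau^{-k}\le e^{-\tau^2/25}$. A union bound completes the proof. □

### 4.2. Two random functions

We represent $\Gamma$ by convex subsets of the cube. Assign disjoint blocks of $b$ coordinates to the vertices of $\Gamma$, which is possible if $n\ge2|V|b$. For a vertex $v$ and an edge $e=vv'$ of $\Gamma$, put

$$g_v(x)=\sqrt{12/b}\sum_{i\in\text{block }v}(x_i-\tfrac12),\qquad r_e=(g_v^2+g_{v'}^2)^{1/2}.$$

Each $r_e$ is convex and $\sqrt{12}$-Lipschitz. Define $t_0>0$ by $\exp(-t_0^2/2)=1/(4N_\Gamma)$, so that $\tau\le t_0\le4\tau$. Let $t=t_0+24h$, and let $\phi_j=j\pi/(2\lceil t\rceil)$ for $j=0,\dots,\lceil t\rceil$.

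The *pieces* of the edge $e=vv'$ are the convex sets

$$A_{e,j}=\{x\in S\mid g_v\cos\phi_j+g_{v'}\sin\phi_j\ge t,\ \ r_{e'}\le t_0\text{ for every edge }e'\text{ of }\Gamma\text{ disjoint from }e\}.$$

Let $A_e$ be their union. If $e$ and $e'$ are disjoint, then $r_e\ge t$ on $A_e$ and $r_e\le t_0$ on $A_{e'}$. Hence

$$\operatorname{dist}(A_e,A_{e'})\ge24h/\sqrt{12}>6h.\tag{17}$$

Call two pieces *neighbours* if they are consecutive pieces of one edge, or if they belong to two edges with a common vertex $v$ and both have $g_v\ge t$ as their first condition.

**Lemma 11.** *If $b$ is large enough, then $m(A_e)\le1/N_\Gamma$ for all $e$, and any two neighbours intersect in measure at least $\nu$, where $\nu=Q^{-O(1)}/N_\Gamma$.*

**Proof.** As $b\to\infty$, the $g_v$ converge in law to independent standard normal variables, and the sets concerned have null boundaries in the limit. It therefore suffices to prove the bounds for normal variables with a factor $2$ to spare.

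In that case $\Pr[r_e\ge t_0]=1/(4N_\Gamma)$. This gives the first bound. It also shows that any family of conditions $r_{e'}\le t_0$ holds with probability at least $\frac34$.

For consecutive pieces, the two linear forms can be written as $\zeta$ and $\zeta\cos\phi_1+\zeta'\sin\phi_1$, with $\zeta,\zeta'$ independent and standard normal. Both are at least $t$ if $\zeta\ge t+2/t$ and $\zeta'\ge0$. The remaining conditions are independent of $\zeta$ and $\zeta'$.

For pieces that meet at $v$, it suffices that $g_v\ge t$ and that $r_{e'}\le t_0$ for all edges not containing $v$. These events are again independent.

In both cases the intersection has probability at least

$$\tfrac38\Pr[\zeta\ge t+2/t]\ge\frac{c_5}te^{-t^2/2}=\frac{c_5}{4tN_\Gamma}e^{-24ht_0-288h^2}\ge\frac{Q^{-O(1)}}{N_\Gamma}.\qquad\square$$

Every piece has a neighbour, and so has measure at least $\nu$. By Lemma 1(ii), every piece is $\kappa$-connected with $\kappa=Q^{-O(1)}$.

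By (17), the edges $e$ with $\operatorname{dist}(x,A_e)\le3h$ meet pairwise, so there are at most $4\Delta$ of them. In particular, each point lies in at most $Q^{O(1)}$ pieces.

Now put

$$A=\bigcup_{e\in\Gamma_\sigma}A_e,\qquad f(x)=\min\{3h,\operatorname{dist}(x,A)\}.$$

Then $f$ satisfies (1) and $L(0)=A$. Moreover, $f$ is determined in a neighbourhood of any given point by inspecting at most $4\Delta$ edges of $G$.

### 4.3. Comparison of the models

Apply an $(h,\varepsilon)$-accurate method to $f$, and let $\Omega$ be the event that $f(x)=f(x')=0$ and $\hat H(x,x')>h$.

In the split model, the two sides of $\Gamma_\sigma$ divide $A$ into sets $A_+$ and $A_-$, which are more than $6h$ apart by (17). If $x\in A_+$ and $x'\in A_-$, then $H(x,x')=3h$, and (4) implies $\Omega$.

The number of edges of $\Gamma_\sigma$ has the same law in both models, and (16) forces it to be at least $|V|$. So with probability at least $\frac12$ each side has at least $|V|/2$ edges. Then $m(A_\pm)\ge|V|\nu Q^{-O(1)}=Q^{-O(1)}$. Hence

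$$\Pr\nolimits_{\text{split}}[\Omega]\ge Q^{-O(1)}-\varepsilon.\tag{18}$$

In the joined model, suppose that (16) holds, and let $Z$ be any set with $m(Z)\le\varepsilon$. Call an edge of $\Gamma_\sigma$ *spoiled* if one of its pieces meets $Z$ in measure above $\kappa\nu/5$. Since

$$\sum_{e,j}m(A_{e,j}\cap Z)\le\varepsilon Q^{O(1)},$$

the number $N_Z$ of spoiled edges is at most $\varepsilon Q^{O(1)}N_\Gamma$.

By Lemma 1(i), each piece of an unspoiled edge has a main class that omits at most $2\nu/5$ of its measure. By Lemma 11, the main classes of two such pieces intersect if the pieces are neighbours. Delete the spoiled edges from $\Gamma_\sigma$. All main classes that belong to one component of the remaining graph then lie in a single $\delta$-class of $A\setminus Z$.

By (16), the components with at most $|V|$ vertices contain at most $2N_Z$ vertices in total. There is at most one other component, and at most $(1+4\Delta)N_Z$ edges of $\Gamma_\sigma$ lie outside it. So one $\delta$-class of $A\setminus Z$ contains all of $A$ except for a set of measure at most

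$$\frac{(1+4\Delta)N_Z}{N_\Gamma}+\frac2\kappa\sum_{e,j}m(A_{e,j}\cap Z)\le\varepsilon Q^{O(1)}.$$

If $x$ and $x'$ both lie in this class, then $H_Z(x,x')\le0$, and (4) excludes $\Omega$. As $f$ and $Z$ are independent of $x$ and $x'$,

$$\Pr\nolimits_{\text{joined}}[\Omega]\le e^{-\tau^2}+\varepsilon Q^{O(1)}.\tag{19}$$

Recall that $\varepsilon=Q^{-1/\gamma}$ and $\tau^2\ge4\log^2Q$. If $\gamma$ is small enough and $Q$ is large, (18) and (19) show that the two probabilities differ by at least $Q^{-O(1)}\ge e^{-\tau^2/50}$.

If the method makes at most $N$ evaluations, then $\Omega$ can be decided by $\ell=4\Delta(N+2)$ inspections. Lemma 10 gives $192\,\ell^7\ge e^{\tau^2/50}$, and hence $N\ge e^{\tau^2/400}$. Substituting the value of $\tau$ and restoring $\Lambda$, we obtain the counterpart of Theorem 7.

**Theorem 12.** *There are absolute constants $c_4,c_6>0$ with the following property. Let $0<h\le\Lambda/2$ and $0<\varepsilon\le(h/\Lambda)^{c_4}$, and let $n$ be sufficiently large in terms of $\Lambda/h$ and $\varepsilon$. Then every $(h,\varepsilon)$-accurate method on $[0,1]^n$, adaptive or not, needs at least*

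$$\exp\big(c_6(\Lambda/h)^2\log^2(1/\varepsilon)\big)$$

*function evaluations in the worst case. This remains true if each evaluation also returns all derivatives of $f$ that exist at the point.* □

## 5. Concluding remarks

In the range of Theorem 12, the worst-case cost of estimating barrier heights, taken over all dimensions, is $\exp(\Theta((\Lambda/h)^2\log^2(1/\varepsilon)))$. The cost is governed by the ratio of the Lipschitz constant to the smallest barrier that one wishes to respect.

These results have clear limits. The bound counts function evaluations; generating each evaluation point still takes time proportional to $n$. If $\Lambda/h$ grows with $n$, as it does for many separable test functions, then so does the bound. The values of $K$ and $J$ cover the worst case and are far too large for computation. Clustering also does nothing to make a small region of attraction easier to hit.

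Theorem 12 concerns the estimation problem (4). It does not exclude a faster method for the special functions of Corollary 9. It would be interesting to know whether a number of evaluations polynomial in $N$, $W$, $1/\alpha$ and $\Lambda/h$ suffices for them, and whether Theorem 7 extends from the cube to other suitably normalized convex sets.
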